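# Sharp false alarm thresholds for block-sparse PCA with many blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-sparse principal component analysis (PCA) cuts $N$ variables into $K$ blocks and inspects the largest sample eigenvalue on each of the $2^K$ unions of blocks. Two typical unions share half of their variables, so one might expect the search to amount to far fewer than $2^K$ independent tests. For $n$ white Gaussian samples with $N/n\to c$, we show that the answer changes abruptly at the block length $\gamma\log^3N$, where $\gamma=64(1+\sqrt{c/2})^2/(9\log^22)$. For longer blocks, the smallest p-values have the same Poisson limit as those of $2^K$ independent tests. For shorter blocks, the false alarm rate of the Bonferroni correction tends to zero. We also determine the smallest tolerance that keeps the search from reporting a component in pure noise.

*Keywords:* random matrix theory, PCA, principal minors, multiple testing, extreme values.

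## 1. Introduction

When the number $N$ of variables is comparable to the number $n$ of samples, a weak principal component produces no isolated sample eigenvalue (Baik and Silverstein, 2006). A localized component may still become visible once irrelevant variables are discarded. The BlockPCA algorithm of Couillet and McKay (preprint) is built on this observation. It divides the variables into $K$ blocks of length $b=N/K$ and looks for unions $\mathcal I$ of blocks whose largest sample eigenvalue $\hat\lambda_{\mathcal I}$ leaves the noise bulk. For uncorrelated samples, the test reads

$$\hat\lambda_{\mathcal I}>\hat\sigma^2\big(1+\sqrt{|\mathcal I|/n}\big)^2(1+\varepsilon),\tag{1}$$

where $\hat\sigma^2$ estimates the noise variance and $\varepsilon>0$ is an unspecified tolerance. Their analysis keeps $K$ fixed, and they suggest $K<\sqrt N$ in practice.

This article asks how many tests such a search really performs when $K$ grows. The $2^K$ eigenvalues are functions of only $K$ independent matrices, and each union has $K$ neighbours that differ from it by a single block. Existing limit laws for principal minors concern small minors or nested ones, and do not cover this situation (see Section 3.6).

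Our results, for pure noise, are as follows.

- The extremes of the $2^K$ scores are those of independent variables if $b$ is above $\gamma\log^3N$, and are not if $b$ is below it (Theorem 2). Independence thus survives up to a number of sets exponential in $N/\log^3N$.
- It also holds for every sufficiently separated family of $e^{o(N)}$ sets of proportional size, whether or not they are made of blocks (Theorem 1).
- The false alarm probability of (1) falls from one to zero at $\varepsilon=\varepsilon_\star(K/N)^{2/3}$, with $\varepsilon_\star$ explicit (Corollary 1).

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $^*$ is transposition, and $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. The constant $C$ depends only on fixed parameters and may change between lines. We write $x\ll y$ for $x/y\to0$, and $x\asymp y$ for $1/C\le x/y\le C$. "Polylog" means $O(\log^CN)$.

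## 2. Model and assumptions

We take the model of Couillet and McKay with no spike and uncorrelated samples. After scaling, the data are a matrix $X\in\mathbb R^{N\times n}$ of independent standard Gaussian entries, with $N/n\to c\in(0,\infty)$. The rows indexed by $\mathcal I$ form $X_{\mathcal I}$, and $\hat\lambda_{\mathcal I}=\|X_{\mathcal I}\|^2/n$. The family of nonempty unions of blocks is $\mathcal K^K$.

Sets of different sizes are compared through their p-values. For $Z$ a $p\times n$ standard Gaussian matrix, put

$$\phi_p(t)=-\log\mathbb P(\|Z\|>t),\qquad \Lambda_{\mathcal I}=\phi_{|\mathcal I|}(\|X_{\mathcal I}\|),\qquad P_{\mathcal I}=e^{-\Lambda_{\mathcal I}}.$$

Each $P_{\mathcal I}$ is uniform on $(0,1)$, and each score $\Lambda_{\mathcal I}$ is standard exponential. A family of $M\to\infty$ sets *has independent extremes* if $\{MP_{\mathcal I}\}$ converges in distribution to a unit rate Poisson process on $[0,\infty)$. In particular, $\mathbb P(\min P_{\mathcal I}\le x/M)\to1-e^{-x}$ in that case.

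Write $E_p=(\sqrt p+\sqrt n)^2$ and $\nu_p=pn/E_p$. We use three known facts. First, for all $p,n$ and $0<x\le1$ (Ledoux and Rider, 2010, Theorem 2),

$$\mathbb P\big(\|Z\|^2\ge E_p(1+x)\big)\le C\exp(-\sqrt{pn}\,x^{3/2}/C).\tag{2}$$

Second, the Tracy–Widom limit (Johnstone, 2001) gives $\phi_p(\sqrt{E_p})=O(1)$ when $p\asymp n$.

Third, let $A,B$ be even convex functions of a centered Gaussian vector. The Gaussian correlation inequality (Royen, 2014) states that $H(x,y)=\mathbb P(A\le x,B\le y)-\mathbb P(A\le x)\mathbb P(B\le y)$ is nonnegative. We apply it through Hoeffding's identity

$$\operatorname{Cov}(g_1(A),g_2(B))=\iint g_1'(x)g_2'(y)H(x,y)\,dx\,dy.\tag{3}$$

## 3. Results

We first give estimates for one set and for two sets, whose proofs are deferred to Section 5. We then deduce the behaviour of the whole family. In Sections 3.1–3.3 and 5, all cardinalities lie in $[\alpha_0N,N]$ for a fixed $\alpha_0>0$, and all estimates are uniform in this range.

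### 3.1. Tail of a single score

The upper large deviations of $\|Z\|^2$ are governed by the classical rate function (Majumdar and Vergassola, 2009)

$$J_p(\lambda)=\int_{E_p}^\lambda\frac{\sqrt{(x-p-n)^2-4pn}}{2x}\,dx.$$

It is convex, and for bounded $\theta\ge0$,

$$J_p(E_p+\sqrt{pn}\,\theta^2)=\tfrac23\nu_p\theta^3(1+O(\theta^2))\asymp n\theta^3.\tag{4}$$

**Proposition 1.** *The function $\phi_p$ is increasing, convex and continuously differentiable. For fixed $A$, uniformly in $E_p\le t^2\le An$,*
$$\phi_p(t)=J_p(t^2)+O(\log n).$$

In particular, $\Lambda_{\mathcal I}$ is an even convex function of $X$.

### 3.2. Pairs of sets

Let $1\ll\ell\ll N$ and $U_{\mathcal I}=(\Lambda_{\mathcal I}-\ell)_+$. Then $\mathbb EU_{\mathcal I}=e^{-\ell}$ and $\mathbb EU_{\mathcal I}^2=2e^{-\ell}$. Let $\eta$ satisfy $N\eta^3\sim\ell+\log N$.

**Proposition 2.** *Let $j=|\mathcal I\triangle\mathcal I'|$.*

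*(i) If $j\ge N\eta\log(1/\eta)$, then $\operatorname{Cov}(U_{\mathcal I},U_{\mathcal I'})=o(e^{-2\ell})$, uniformly.*

*(ii) Suppose $\ell\gg\log N$ and $|\mathcal I|\sim|\mathcal I'|\sim p$. Define $\theta_\star$ by $\ell=\frac23\nu_p\theta_\star^3$, and put $\mu_\star^2=\nu_p\theta_\star^2/p$. For fixed $\delta\in(0,1/4)$ and large $N$,*
$$\operatorname{Cov}(U_{\mathcal I},U_{\mathcal I'})\le4e^{-\ell}\exp\Big(-\min\Big\{(1-2\delta)\frac{\mu_\star^2j}{4},\ \delta\ell\Big\}\Big).$$

### 3.3. Separated families

Convexity reduces the problem to pairs. The argument is that of Newman (1980), with (3) in place of the FKG inequality.

**Lemma 1.** *A family of $M\to\infty$ sets has independent extremes if $\sum_{\mathcal I\ne\mathcal I'}\operatorname{Cov}(U_{\mathcal I},U_{\mathcal I'})\to0$ for $\ell=\log M+x$ and every fixed $x$.*

*Proof.* For nonnegative even convex $A,B$, identity (3) gives $0\le\operatorname{Cov}(e^{-A},e^{-B})\le\operatorname{Cov}(A,B)$. Let $\xi_{\mathcal I}=\Lambda_{\mathcal I}-\log M$, and let $g(y)=\sum_ic_i(y-x_i)_+$ be a finite sum with $c_i\ge0$. Adding the sets one at a time,

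$$\Big|\mathbb Ee^{-\sum g(\xi_{\mathcal I})}-\prod\mathbb Ee^{-g(\xi_{\mathcal I})}\Big|\le\sum_{\mathcal I\ne\mathcal I'}\operatorname{Cov}(g(\xi_{\mathcal I}),g(\xi_{\mathcal I'})).$$

The right side tends to zero, by (3) and the hypothesis at $x=\min x_i$. The product tends to $\exp(-\int(1-e^{-g(y)})e^{-y}dy)$.

Hence the finite dimensional laws of $W(x)=\sum(\xi_{\mathcal I}-x)_+$ converge to those obtained from a Poisson process of intensity $e^{-y}dy$. The number of points above $x$ lies between $(W(x)-W(x+\delta))/\delta$ and $(W(x-\delta)-W(x))/\delta$. Letting $\delta\downarrow0$ gives joint convergence of the counts. ∎

Lemma 1 and Proposition 2(i) give the first main result.

**Theorem 1 (Separated families).** *Consider a deterministic family of $M\to\infty$ sets, each of cardinality at least $\alpha_0N$, and suppose $\eta=(\log(MN)/N)^{1/3}\to0$. If any two sets differ in at least $N\eta\log(1/\eta)$ indices, the family has independent extremes.*

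### 3.4. The family of all unions of blocks

**Theorem 2 (Critical block length).** *Let $K\to\infty$, $b=N/K$, and*
$$\gamma=\frac{64\,(1+\sqrt{c/2})^2}{9\log^22}.$$

*(i) If $\liminf b/\log^3N>\gamma$, then $\mathcal K^K$ has independent extremes.*

*(ii) If $\limsup b/\log^3N<\gamma$, then $2^K\min_{\mathcal I\in\mathcal K^K}P_{\mathcal I}\to\infty$ in probability.*

Call $\mathcal I$ *balanced* if $\big||\mathcal I|/N-\frac12\big|\le K^{-1/3}$. Only $o(2^K)$ unions are not balanced. By a union bound, they may be ignored in both parts.

*Proof of (i).* If $K\le N^{1/5}$, then $\eta=O(N^{-4/15})$ and Theorem 1 applies. Otherwise take $\ell=K\log2+O(1)\gg\log N$ and $p=N/2$. Since $\nu_p/p\to(1+\sqrt{c/2})^{-2}$,

$$b\mu_\star^2\sim4(b/\gamma)^{1/3}.\tag{5}$$

For small $\delta$, the hypothesis therefore gives $(1-2\delta)b\mu_\star^2/4\ge(1+\delta)\log N$.

Pairs covered by Proposition 2(i) contribute $o(1)$ to the sum in Lemma 1. Each set belongs to at most $\exp(Kh(\eta\log(1/\eta)))=e^{o(K)}$ other pairs. By Proposition 2(ii), these contribute at most

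$$C\sum_{k\ge1}\binom KkN^{-(1+\delta)k}+Ce^{o(K)-\delta\ell}\to0.\qquad∎$$

*Proof of (ii).* We show that a set with a high score can almost always be enlarged into one with a much higher score, which is unlikely to exist. Passing to subsequences, assume that $b$ is bounded or tends to infinity.

*Step 1: the effect of adding blocks.* Let $\ell=K\log2$, and fix a balanced $\mathcal I$ of size $p$. Define $\lambda=p+n+2\sqrt{pn}\cosh\vartheta$, with $\vartheta>0$, by $J_p(\lambda)=\ell-\log^2N$. Put

$$a=1+\sqrt{n/p}\,e^{-\vartheta},\qquad\mu=\frac{\sqrt n\sinh\vartheta}{\sqrt p+\sqrt n\,e^{\vartheta}}.$$

Using $\lambda=(\sqrt p+\sqrt ne^\vartheta)(\sqrt p+\sqrt ne^{-\vartheta})$, one finds

$$\partial_\lambda J_p=\frac\mu a,\qquad\partial_pJ_p=\frac12\log(1-2\mu),\qquad\frac{\lambda+n-p-2\sqrt{pn}\sinh\vartheta}{2\lambda}=1-\frac1a.\tag{6}$$

The last quantity is the Marchenko–Pastur value of $\operatorname{tr}(\lambda-X_{\mathcal I}^*X_{\mathcal I})^{-1}$. By (4), $\mu\asymp\vartheta\asymp b^{-1/3}$, and $\mu\sim\mu_\star$ if $b\to\infty$.

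Let $z=(1-\delta)\log N$ and $y=b+2\sqrt{bz}$. For small fixed $\delta>0$, the hypothesis and (5) give

$$\Gamma:=\mu y+\frac b2\log(1-2\mu)=\mu\sqrt b\,\Big(2\sqrt z-\mu\sqrt b\,(1+O(\mu))\Big)\to\infty.$$

Put $L=\lceil\log^3N\rceil$ and $\lambda'=\lambda+aLy-1$. The increments $Lb$ and $\lambda'-\lambda$ are polylog, and the second derivatives of $J$ are $O(1/(n\vartheta))$. Thus $J_{p+Lb}(\lambda')=J_p(\lambda)+L\Gamma+O(1)$. By Proposition 1, for fixed $x$, large $N$ and $|\mathcal I'|=p+Lb$,

$$\Lambda_{\mathcal I}\ge\ell-x\ \Rightarrow\ \|X_{\mathcal I}\|^2\ge\lambda,\qquad\quad\|X_{\mathcal I'}\|^2\ge\lambda'\ \Rightarrow\ \Lambda_{\mathcal I'}\ge\ell+\log N.\tag{7}$$

*Step 2: the bulk is typical for all sets at once.* Let $F(u)=1/(\lambda'-\min(u,E_p))$, so that $F\le\text{polylog}/n$. Define

$$\mathcal G_{\mathcal I}=\{\operatorname{tr}F(X_{\mathcal I}^*X_{\mathcal I})\ge1-1/a-n^{-1/10}\}.$$

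The expected spectral distribution is within Kolmogorov distance $O(n^{-5/48})$ of the Marchenko–Pastur law with the same dimension ratio (Bai, 1993). By (6), the trace has mean $1-1/a+o(n^{-1/10})$. Its Lipschitz constant in $X_{\mathcal I}$ is at most $\text{polylog}/n$. Gaussian concentration then gives $\mathbb P(\mathcal G_{\mathcal I}^c)\le\exp(-n^{3/2})=o(2^{-K})$.

*Step 3: enlargement.* Condition on $X_{\mathcal I}$, and assume that $\mathcal G_{\mathcal I}$ holds and $\|X_{\mathcal I}\|^2\ge\lambda$. Let $v$ be the leading right singular vector. For the blocks $\mathcal B$ outside $\mathcal I$, of which there are at least $K/3$, the variables $\|X_{\mathcal B}v\|^2$ are independent $\chi_b^2$.

Stirling's formula and $u-\log(1+u)\le u^2/2$ show that the $\chi^2_b$ density is at least $e^{-z}/(Cy)$ on $[y,y+1]$. The expected number of blocks with $\|X_{\mathcal B}v\|^2\ge y$ is thus at least $N^\delta/\text{polylog}$. With probability $1-o(1)$ there are $L$ such blocks. Add the first $L$ to $\mathcal I$ to obtain $\mathcal I'$, and let $W$ be the matrix of added rows.

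Put $\zeta=W^*Wv/\|Wv\|=\|Wv\|v+\zeta^\perp$. The selection depends only on $Xv$, so $\zeta^\perp$ is conditionally standard Gaussian on $v^\perp$. Also $W^*W\succeq\zeta\zeta^*$. If $\|X_{\mathcal I'}\|^2<\lambda'$, it follows that

$$1>\zeta^*(\lambda'-X_{\mathcal I}^*X_{\mathcal I})^{-1}\zeta\ge\frac{Ly}{\lambda'-\lambda}+\zeta^{\perp*}F(X_{\mathcal I}^*X_{\mathcal I})\zeta^\perp.$$

The first term on the right equals $1/a+1/(a(\lambda'-\lambda))$. By Chebyshev's inequality, the second is at least $1-1/a-2n^{-1/10}$ with probability $1-o(1)$. Their sum then exceeds one. Hence $\|X_{\mathcal I'}\|^2\ge\lambda'$ with conditional probability $1-o(1)$, uniformly.

Combining this with (7), and summing over balanced sets,

$$\mathbb P(\max\Lambda_{\mathcal I}\ge\ell-x)\le\mathbb P\Big(\max_{\mathcal K^K}\Lambda_{\mathcal I'}\ge\ell+\log N\Big)+\sum_{\mathcal I}\mathbb P(\mathcal G_{\mathcal I}^c)+2^Ke^{-\ell+x}o(1).$$

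The first term is at most $1/N$, so the right side tends to zero. ∎

### 3.5. Practical considerations

BlockPCA with test (1) returns a nonempty set exactly when some union passes the test. The next result therefore calibrates its tolerance, on both sides of the threshold of Theorem 2. Put

$$\beta(\alpha)=\tfrac23c^{-3/4}\alpha^{1/4}(1+\sqrt{c\alpha}),\qquad\varepsilon_\star=\max_{0<\alpha<1}\big(h(\alpha)/\beta(\alpha)\big)^{2/3}.$$

**Corollary 1.** *Let $\log N\ll K\ll N$ and $\varepsilon=x(K/N)^{2/3}$, with $x>0$ fixed. The probability that some union satisfies (1) tends to one if $x<\varepsilon_\star$, and to zero if $x>\varepsilon_\star$.*

*Proof.* The estimator $\hat\sigma^2$, the average of all sample eigenvalues but the largest, is $1+O_P(1/N)$. It may thus be replaced by one. By Proposition 1 and (4), a set of size $\alpha N\ge\alpha_0N$ passes with probability $\exp(-K\beta(\alpha)x^{3/2}+o(K))$. There are at most $e^{Kh(\alpha)}$ unions of that size, so with high probability none passes if $x>\varepsilon_\star$.

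By (2), a union of $k\le\alpha_0K$ blocks passes with probability at most $Ce^{-\sqrt{kK}/C}$, with $C$ independent of $\alpha_0$. For small $\alpha_0$ we have $\log\binom Kk\le\sqrt{kK}/(2C)$, so these unions are negligible too.

Now let $x<\varepsilon_\star$ and let $\alpha$ attain the maximum. Greedily select unions of $\lfloor\alpha K\rfloor$ blocks that differ pairwise in at least $\delta K$ blocks. This gives a family with $\log M\ge K(h(\alpha)-h(\delta)-o(1))$. By Theorem 1, its largest score is $\log M+O_P(1)$. For small $\delta$, this exceeds $K\beta(\alpha)x^{3/2}+o(K)$. ∎

**Remark 1 (Orders of magnitude).** For $c=2$, $\varepsilon_\star\approx1.11$. With $N=2048$ and $K=64$, as in the second experiment of Couillet and McKay, the first order tolerance is about $0.11$. For the same $c$ we have $\gamma\approx59$, so the transition of Theorem 2 belongs to much larger dimensions.

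**Remark 2 (Validity and exactness).** The Gaussian correlation inequality gives $\mathbb P(\min P_{\mathcal I}>x)\ge(1-x)^M$ in every dimension. Calibrating the search as if the tests were independent is therefore always valid. Theorem 2 determines when it is asymptotically exact.

### 3.6. Connection to existing results

Maxima over principal minors of fixed or slowly growing order were studied by Cai et al. (2021). Feng et al. (2022) obtained a Gumbel law for GOE minors of fixed order; see also Dong et al. (2026) for Wishart and deformed GOE matrices. For unions of blocks, union bounds underlie the block restricted isometry estimates of Eldar and Mishali (2009). To our knowledge, no limit law was available for exponentially many minors of proportional size.

The closest results on large minors concern nested sequences (Paquette and Zeitouni, 2017; Bao et al., 2025a,b). Bao et al. (2025b) factorize tail events of polynomially small probability for two nested Wigner minors. Proposition 2 is restricted to Gaussian data, but allows arbitrary overlaps and any probability $e^{-o(N)}$. The resolvent inequality in Step 3 above is a block version of one used in that work.

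Independent extremes are the signature of the random energy model (Derrida, 1981), and were established for spherical spin glasses by Subag and Zeitouni (2017). Lemma 3 below is a two-point Kac–Rice computation in the spirit of Subag (2017). Controlling covariances by overlaps of maximizers is an idea of Chatterjee (2014).

## 4. Discussion and future perspectives

The threshold has a simple reading. At the height of the maximum, changing one block lowers the score by $b\mu_\star^2\asymp b^{1/3}$ on average, with variance twice that amount. The best of the $K$ available changes makes up the loss precisely when $b\mu_\star^2<4\log K$.

We have not treated the critical window $b\sim\gamma\log^3N$, non-Gaussian entries, or the correlated samples also allowed by Couillet and McKay. Lemma 4 below holds for any sample correlation, but Lemmas 2 and 3 use rotational invariance on both sides.

## 5. Technical lemmas

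### 5.1. One matrix

For a rectangular matrix $W$, let

$$D_t(W)=\det\begin{pmatrix}tI&-W\\-W^*&tI\end{pmatrix},\qquad D_t^+(W)=D_t(W)1_{\{\|W\|<t\}}.$$

Write $Z=txv^*+Z^\perp$, where $(t,x,v)$ is the leading singular triple and $Z^\perp\in x^\perp\otimes v^\perp$. This parametrization is two-to-one, and differentiating it gives

$$dZ=\tfrac12D_t^+(Z^\perp)\,dt\,dx\,dv\,dZ^\perp.\tag{8}$$

Let $Z^{(k)}$ be standard Gaussian of size $(p-k)\times(n-k)$. The density of $\|Z\|$ is

$$f(t)=\kappa e^{-t^2/2}\,\mathbb ED_t^+(Z^{(1)}),\qquad\kappa=\tfrac12|S^{p-1}||S^{n-1}|(2\pi)^{-(p+n-1)/2}.$$

Since $D^+_t(W)$ is jointly log-concave, Prékopa's theorem shows that $f$ and its tail integral are log-concave. As $f$ is continuous, the first assertion of Proposition 1 follows. Define

$$\tilde f(t)=\kappa e^{-t^2/2}t^2\big(\mathbb ED_t(Z^{(2)})^2\big)^{1/2},\qquad Q(t)=2+\frac n{1+t^2-E_p}.$$

**Lemma 2.** *For $E_p\le t^2\le An$, we have $\phi_p(t)=J_p(t^2)+O(\log n)$ and $\tilde f(t)\le n^Ce^{-J_p(t^2)}$. There is also a constant $C_0$ such that $\tilde f(t)\le Q(t)^Cf(t)$ whenever $J_p(t^2)\ge C_0\log n$.*

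*Proof.* By symmetry assume $p\le n$.

*Step 1.* We claim that for $k=1,2$ and all $t^2\ge E_p$,

$$\mathbb ED_t(Z^{(k)})^2\le Q^C\big(\mathbb ED_t(Z^{(k)})\big)^2.\tag{9}$$

Put $p'=p-k$ and $n'=n-k$. By bidiagonalization (Dumitriu and Edelman, 2002), $D_t(Z^{(k)})$ has the law of $t^{n-p}\det(t-H)$. Here $H$ is symmetric tridiagonal of order $2p'$ with zero diagonal, and the $H_{i,i+1}^2$ are independent $\chi^2_{k_i}$ with

$$(k_1,k_2,k_3,k_4,\dots)=(n',p'-1,n'-1,p'-2,\dots),\qquad k_{2p'}=0.$$

Let $\bar H$ have entries $\sqrt{k_i}$ instead. Then $G=(t-\bar H)^{-1}$ is positive definite.

The determinant is affine in each $H_{i,i+1}^2$, so its mean is $\det(t-\bar H)$. Expand it in the centered variables $H^2_{i,i+1}-k_i$, whose variances are $2k_i$. Only sets of disjoint pairs $\{i,i+1\}$ occur. Up to sign, the coefficient of such a set is $\det(t-\bar H)$ times the principal minor of $G$ on those pairs. Orthogonality and Fischer's inequality give

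$$\frac{\mathbb E\det(t-H)^2}{\det(t-\bar H)^2}\le\prod_i\Big(1+\frac{2k_i}{(L_iR_{i+1}-k_i)^2}\Big),$$

where $L_1=R_{2p'}=t$, $L_{i+1}=t-k_i/L_i$ and $R_i=t-k_i/R_{i+1}$.

By induction, $L_i\ge\sqrt n$ for odd $i$ and $L_i\ge\sqrt p$ for even $i$. Thus $L_i\ge\sqrt{k_i}$. The $k_i$ decrease along each parity, so $R_{i+1}$ is at least the larger solution of $R=t-k_{i+1}/(t-k_i/R)$:

$$R_{i+1}\ge\frac{t^2+k_i-k_{i+1}+\sqrt{\Delta_i}}{2t}\ge\sqrt{k_i}+\frac{\sqrt{\Delta_i}}{2t},\qquad\Delta_i=\prod_\pm\Big(t^2-(\sqrt{k_i}\pm\sqrt{k_{i+1}})^2\Big).$$

Since $k_i+k_{i+1}=n'+p'-i$, we have $\Delta_i\ge(t^2-E_p+i)(t^2-n)$. The $i$th factor is therefore at most $1+8t^2/\Delta_i\le1+C/(t^2-E_p+i)$, which proves (9).

Let $\bar f(t)=\kappa e^{-t^2/2}\mathbb ED_t(Z^{(1)})$. With $k=1$ we have $\mathbb ED_t(Z^{(1)})/\mathbb ED_t(Z^{(2)})=R_1R_2\ge\sqrt{p(n-1)}$. Together with (9), this gives $f\le Q^C\bar f$ for $t^2\ge E_p$, and $\tilde f\le Q^C\bar f$ if also $t^2\le An$. By Cauchy–Schwarz and (2),

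$$f\ge\bar f\,\Big(1-\sqrt{Q^C\,\mathbb P(\|Z\|\ge t)}\Big)\ge\bar f/2\qquad\text{if }J_p(t^2)\ge C_0\log n.\tag{10}$$

The last assertion of the lemma follows.

*Step 2.* The expected characteristic polynomial is a Laguerre polynomial. Thus $t\bar f(t)=w(t^2)$, with $w(\lambda)$ proportional to $\lambda^{(n-p+1)/2}e^{-\lambda/2}L_{p-1}^{(n-p)}(\lambda)$. Laguerre's equation reads

$$w''=qw,\qquad q=(J_p')^2+\frac1{2\lambda}-\frac1{4\lambda^2}.$$

On $[E_p,\infty)$, $w$ is positive and $q$ increases from at least $1/(Cn)$ to $1/4$. The function $y=-w'/w$ satisfies $y'=y^2-q$ and tends to $1/2$. It is positive, because $w$ is convex and vanishes at infinity. If $y<\sqrt q$ at some point, it would decrease from then on, which is impossible. Hence

$$\sqrt q\le y\le\tfrac12,\qquad0\le y-\sqrt q\le y'/y.$$

Also $0\le\sqrt q-J_p'\le((\lambda-p-n)^2-4pn)^{-1/2}$, whose integral over $[E_p,An]$ is bounded. Integrating, we obtain

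$$\bar f(t)=n^{O(1)}\bar f(\sqrt{E_p})\,e^{-J_p(t^2)},\qquad\int_t^\infty\bar f=n^{O(1)}\bar f(t).$$

From $f\le n^C\bar f$ and $\phi_p(\sqrt{E_p})=O(1)$, we get $\bar f(\sqrt{E_p})\ge n^{-C}$. Integrating (10) from the point where $J_p=C_0\log n$ gives $\bar f(\sqrt{E_p})\le n^C$. This proves the bound on $\tilde f$, and the estimate of $\phi_p$ where $J_p\ge C_0\log n$. The remaining range follows by monotonicity of $\phi_p$. ∎

### 5.2. Two correlated matrices

Let $Z'=sZ+\sqrt{1-s^2}\,\tilde Z$, where $\tilde Z$ is an independent copy of $Z$ and $0<s<1$. Put $d=1-s$. Denote the leading singular triples, with independent random signs, by $(t,x,v)$ and $(t',x',v')$. Let $r=(r_1,r_2)=(x^*x',v^*v')$. With $n_1=p-3$ and $n_2=n-3$, define $\theta>0$ by

$$\tfrac12(t^2+t'^2)=n_1+n_2+\sqrt{n_1n_2}\,(2+\theta^2).$$

**Lemma 3.** *For $t^2,t'^2\ge E_p$, the density of $(t,t',r)$ is at most $Cnd^{-3}\tilde f(t)\tilde f(t')e^\Psi$, where:*

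*(a) if $d\ge2\theta$, then $\Psi\le-nd^3\|r\|^2/C$;*

*(b) if $d\le\theta\to0$, then $\Psi\le\nu_p\big(\frac23\theta^3-\theta^2d+\frac13d^3+o(\theta^3)\big)$.*

*Proof.* *Step 1: the density.* Apply (8) to both matrices and integrate out $Z^\perp$ and $Z'^\perp$. Let $\Pi$ be the projection onto $x\otimes\mathbb R^n+\mathbb R^p\otimes v$, and define $\Pi'$ likewise. We obtain the Gaussian density of $(\Pi Z,\Pi'Z')$ at $(txv^*,t'x'v'^*)$, multiplied by the conditional mean of $\frac14D_t^+(Z^\perp)D_{t'}^+(Z'^\perp)$.

The compression $Z^{(2)}$ of $Z$ to $\{x,x'\}^\perp\otimes\{v,v'\}^\perp$ is independent of the conditioning. Fischer's inequality gives $D_t^+(Z^\perp)\le t^2D_t^+(Z^{(2)})$, and similarly for $Z'$. Cauchy–Schwarz then produces the determinant factors in $\tilde f(t)\tilde f(t')$.

The cosines of the principal angles between the ranges of $\Pi$ and $\Pi'$ are $|r_1|$, repeated $n-2$ times, $|r_2|$, repeated $p-2$ times, and three others. The covariance determinant is thus at least $(1-s^2r_1^2)^{n_2}(1-s^2r_2^2)^{n_1}d^5$.

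To compute the Gaussian exponent, put

$$(a_1,a_2)=\frac{(r_1-sr_2,\ r_2-sr_1)}{\sqrt{(1-s^2)(1-sr_1r_2)}},\qquad g=sa_1a_2,$$

$$B=\frac1{1-sr_1r_2}\Big(xv^*-\frac{s(r_1-sr_2)}{1-s^2}\,xv'^*-\frac{s(r_2-sr_1)}{1-s^2}\,x'v^*\Big).$$

Define $B'$ by exchanging primed and unprimed vectors. Then $\Pi B=B$, $\Pi(B+sB')=xv^*$ and $x^*Bv=1-g$, and symmetrically for $B'$. The inverse covariance form therefore equals $2(1-g)$ at $(t,t')=(1,1)$. At $(1,-1)$ it equals $2(1-g_-)$, where $g_-$ is $g$ with $s$ replaced by $-s$. The form is symmetric in $(t,t')$, so the exponent is $-(t^2+t'^2)/2+\Theta$, where

$$\Theta=g\Big(\frac{t+t'}2\Big)^2+g_-\Big(\frac{t-t'}2\Big)^2.$$

Under the uniform measures on the spheres, $r_i$ has density at most $C\sqrt n(1-r_i^2)^{n_i/2}$. The density bound follows, with

$$2\Psi=n_1\log\frac{1-r_1^2}{1-s^2r_2^2}+n_2\log\frac{1-r_2^2}{1-s^2r_1^2}+2\Theta=\sum_{i=1}^2n_i\log\frac{1-w_i'}{1+w_i}+2\Theta.$$

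Here $w_i=g+s^2a_i^2$ and $w_i'=g+a_i^2$, and $-1<w_i\le w_i'<1$.

If $r_1r_2\ge0$, then $g_-\le0$. Otherwise $g_-\le s|r_1r_2|/(1+s)\le-g$. Hence $\Theta\le g\,tt'$ when $g\le0$, and $\Theta\le g(t^2+t'^2)/2$ when $g>0$.

*Step 2: the exponent.* Put $q=n_1a_1^2+n_2a_2^2$ and $q_0=2\sqrt{n_1n_2}\,a_1a_2\le q$.

Suppose $g\le0$. Since $gw_i=s^2a_i^2w'_{3-i}\le s^2a_i^2$,

$$\log\frac{1-w_i'}{1+w_i}\le-\frac{w_i+w_i'}{1+w_i}=-2g-\frac{(1+s^2)a_i^2-2gw_i}{1+w_i}\le-2g-\frac{1-s^2}2a_i^2.$$

As $tt'\ge n_1+n_2$, this gives $2\Psi\le-dq/2$.

Suppose $g>0$. For $0\le w\le w'<1$ we have $\log\frac{1-w'}{1+w}\le-(w+w')-w(w'-w)-\frac23w^3$. Therefore

$$2\Psi\le-(1+s^2)q+s(2+\theta^2)q_0-\sum_in_i\Big((1-s^2)a_i^2w_i+\tfrac23w_i^3\Big).\tag{11}$$

The first two terms sum to at most $(\theta^2-d^2)q$. Since $a_1^2+a_2^2\ge d\|r\|^2/4$, part (a) follows in both cases.

For (b) we may assume $\Psi>0$. Then $g>0$, and (11) forces $q\le(1+\theta^2)q_0$. Thus $n_1a_1^2\sim n_2a_2^2$. With $m=(a_1+a_2)^2$ and $s\to1$, we get

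$$q\sim2\nu_pm,\qquad\sum n_ia_i^2w_i\sim\nu_pm^2,\qquad\sum n_iw_i^3\sim\nu_pm^3.$$

Positivity of $\Psi$ now implies $m=O(\theta)$, and

$$\Psi\le\nu_p\big((\theta^2-d^2)m-dm^2-\tfrac13m^3+o(\theta^3)\big).$$

The polynomial is largest at $m=\theta-d$, which gives (b). ∎

### 5.3. Deleting rows

The next lemma transfers these estimates to overlapping sets of rows.

**Lemma 4.** *Let $F$ belong to the $m$th Wiener chaos of $Z$, $m\ge1$, and satisfy $F(OZ)=F(Z)$ for all orthogonal $O$. Averaging over $j$ rows multiplies $\mathbb EF^2$ by at most $\exp(-jm/(2p+3m))$.*

*Proof.* Averaging over one row preserves the chaos and the invariance in the remaining rows. It thus suffices to treat $j=1$, and we may assume $p\ge2$ and $\mathbb EF^2=1$.

Let $A_{ik}=\sum_l\partial_{il}^*\partial_{kl}$, where $\partial^*_{il}$ is the Gaussian adjoint of $\partial_{il}$. Then $\mathcal N_i=A_{ii}$ counts the Hermite degree in row $i$. Write $\langle A\rangle=\mathbb E[F\,AF]$. Since $\sum_i\mathcal N_iF=mF$, exchangeability gives $\langle\mathcal N_1\rangle=m/p$ and $\langle\mathcal N_1\mathcal N_2\rangle\le(m/p)^2$.

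Invariance gives $A_{12}F=A_{21}F$, and a rotation by $\pi/4$ turns $\mathcal N_1-\mathcal N_2$ into $A_{12}+A_{21}$. Hence

$$\langle(\mathcal N_1-\mathcal N_2)^2\rangle=4\,\mathbb E(A_{12}F)^2=4\langle\mathcal N_2\rangle+4\sum_{l,l'}\mathbb E[\partial_{1l'}\partial_{2l}F\ \partial_{1l}\partial_{2l'}F]\le4\langle\mathcal N_2\rangle+4\langle\mathcal N_1\mathcal N_2\rangle.$$

It follows that $\langle\mathcal N_1^2\rangle\le2m/p+3m^2/p^2$. Averaging over the first row removes the mass

$$\langle1_{\{\mathcal N_1>0\}}\rangle\ge\frac{\langle\mathcal N_1\rangle^2}{\langle\mathcal N_1^2\rangle}\ge\frac m{2p+3m}.\qquad∎$$

### 5.4. Proof of Proposition 2

Write $\Lambda=\phi_p(\|Z\|)$ and $U=(\Lambda-\ell)_+$, and define $\Lambda',U'$ from $Z'$. With $s=e^{-\tau}$ and $U_m$ the chaos components of $U$, put

$$V_p(\tau)=\operatorname{Cov}(U,U')=\sum_{m\ge1}e^{-m\tau}\,\mathbb EU_m^2.$$

This function is decreasing and log-convex, with $V_p(0)\le2e^{-\ell}$.

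Let $\bar p=\max(|\mathcal I|,|\mathcal I'|)$. Condition on the common rows and apply Lemma 4 in each chaos. The $m$th term of $\operatorname{Cov}(U_{\mathcal I},U_{\mathcal I'})$ is at most $\exp(-jm/(4\bar p+6m))$ times the product of the two $L^2$ norms. Splitting the sum at $m=\delta\bar p/2$, with $0<\delta\le1$, gives

$$\operatorname{Cov}(U_{\mathcal I},U_{\mathcal I'})\le\sqrt{V_{|\mathcal I|}(\tau)V_{|\mathcal I'|}(\tau)}+2e^{-\ell-\delta j/14},\qquad\tau=\frac j{4(1+\delta)\bar p}.\tag{12}$$

*Part (i).* Take $\delta=1$. Since $j\gg\ell$, it suffices to prove $\operatorname{Cov}(U,U')=o(e^{-2\ell})$ for $d\ge d_0:=\eta\log(1/\eta)/9$.

Let $\psi$ vanish on $[0,\ell/2]$ and have derivative $\min(1,e^{6(z-\ell)})$ at $z>\ell/2$. Then

$$\psi'\le6\psi+e^{-3\ell},\qquad\mathbb E\psi(\Lambda)=\mathbb E\psi'(\Lambda)\le2e^{-\ell}.$$

Put $S(s)=\mathbb E[\psi(\Lambda)\psi(\Lambda')]$. By (3), $\operatorname{Cov}(U,U')\le S(s)-S(0)$. Since $\nabla\|Z\|=xv^*$, Gaussian interpolation gives

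$$S'(s)=\mathbb E\big[\psi'(\Lambda)\psi'(\Lambda')\,\phi_p'(t)\phi_p'(t')\,r_1r_2\big].\tag{13}$$

From $\|Z\|\ge|Z_{11}|$ we have $\phi_p(t)\le C(1+t^2)$, so $\phi_p'(t)\le C(1+t)$ by convexity. The event $\max(\Lambda,\Lambda')>6(\ell+\log n)$ thus contributes at most $Cn^{-2}e^{-3\ell}$ to (13).

We may therefore restrict $t,t'$ to $\mathcal W=\{\ell/2\le\phi_p\le6(\ell+\log n)\}$. On this interval, Proposition 1, (4) and convexity give

$$E_p\le t^2\le E_p+Cn\eta^2,\qquad\phi_p'(t)\le\frac{\phi_p(t+\sqrt n\eta^2)}{\sqrt n\eta^2}\le C\sqrt n\,\eta.$$

In particular $\theta\le C\eta$, so Lemma 3(a) applies. We also have

$$\int_{\mathcal W}\psi'(\phi_p(t))\tilde f(t)\,dt\le\eta^{-C}e^{-\ell}.\tag{14}$$

To see this, fix a large constant $C_1$. If $\ell\le C_1\log n$, then $\eta^{-1}\ge n^{1/4}$, and (14) follows from $\tilde f\le n^C$. Otherwise $J_p(t^2)\ge\ell/4\ge C_0\log n$ and $Q\le C\eta^{-2}$ on $\mathcal W$, so Lemma 2 gives $\tilde f\le\eta^{-C}f$.

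Split (13) according to whether $\|r\|^2$ exceeds $y=C_2\log(1/\eta)/(nd^3)$. By Lemma 3(a) and (14), large overlaps contribute at most

$$\eta^{-C}e^{-2\ell}\,n^2\int_{\|r\|^2>y}\|r\|^2e^{-nd^3\|r\|^2/C}\,dr\le\eta^2e^{-2\ell},$$

provided $C_2$ is large. Small overlaps contribute at most $Cn\eta^2y\,\mathbb E[\psi'(\Lambda)\psi'(\Lambda')]$. Altogether,

$$S'(s)\le C\,\frac{\eta^2\log(1/\eta)}{(1-s)^3}\,\big(S(s)+e^{-2\ell}\big).$$

The coefficient has integral $O(1/\log(1/\eta))$ over $[0,1-d_0]$, and $S(0)\le4e^{-2\ell}$. Gronwall's inequality gives $S(s)-S(0)=o(e^{-2\ell})$.

*Part (ii).* Take $d=\delta\theta_\star$ and $\tau_1=-\log(1-d)$. The event $\max(\Lambda,\Lambda')>4\ell$ contributes at most $e^{-2\ell}$ to $\mathbb E[UU']$.

When both scores lie in $[\ell,4\ell]$, we have $(1-o(1))\theta_\star\le\theta\le2\theta_\star$. Lemma 2 and the convexity of $J_p$ give $\tilde f(t)\tilde f(t')\le\exp(-\frac43\nu_p\theta^3+o(\ell))$. By Lemma 3(b), the density is then at most

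$$\exp\Big(-\nu_p\big(\tfrac23\theta^3+\theta^2d-\tfrac13d^3\big)+o(\ell)\Big)\le\exp\Big(-\ell-\nu_p\theta_\star^3\big(\delta-\tfrac13\delta^3\big)+o(\ell)\Big).$$

Integration costs a factor $n^{O(1)}=e^{o(\ell)}$. Hence $V_p(\tau_1)\le2\exp(-\ell-(1-\delta)\nu_p\theta_\star^2\tau_1)$. Log-convexity and monotonicity extend this to

$$V_p(\tau)\le2e^{-\ell}\exp\big(-(1-\delta)\nu_p\theta_\star^2\min(\tau,\tau_1)\big).$$

The same bound holds for $V_{|\mathcal I|}$ and $V_{|\mathcal I'|}$. Insert it into (12), and use $(1-\delta)\nu_p\theta_\star^2\tau_1\ge\delta\ell$, $(1-\delta)/(1+\delta)>1-2\delta$ and $\mu_\star\to0$. This proves (ii). ∎

## References

Bai, Z. D., 1993. Convergence rate of expected spectral distributions of large random matrices. Part II. Sample covariance matrices. Annals of Probability 21, 649–672.

Baik, J., Silverstein, J. W., 2006. Eigenvalues of large sample covariance matrices of spiked population models. Journal of Multivariate Analysis 97, 1382–1408.

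Bao, Z., Cipolloni, G., Erdős, L., Henheik, J., Kolupaiev, O., 2025a. Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

Bao, Z., Cipolloni, G., Erdős, L., Henheik, J., Kolupaiev, O., 2025b. Law of fractional logarithm for random matrices. arXiv:2503.18922.

Cai, T. T., Jiang, T., Li, X., 2021. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. Annals of Applied Probability 31, 2953–2990.

Chatterjee, S., 2014. Superconcentration and Related Topics. Springer.

Couillet, R., McKay, M. Optimal block-sparse PCA for high dimensional correlated samples. Preprint.

Derrida, B., 1981. Random-energy model: an exactly solvable model of disordered systems. Physical Review B 24, 2613–2626.

Dong, Z., Jiang, T., Pham, T., Yao, J., 2026. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

Dumitriu, I., Edelman, A., 2002. Matrix models for beta ensembles. Journal of Mathematical Physics 43, 5830–5847.

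Eldar, Y. C., Mishali, M., 2009. Robust recovery of signals from a structured union of subspaces. IEEE Transactions on Information Theory 55, 5302–5316.

Feng, R., Tian, G., Wei, D., Yao, D., 2022. Principal minors of Gaussian orthogonal ensemble. arXiv:2205.05732.

Johnstone, I. M., 2001. On the distribution of the largest eigenvalue in principal components analysis. Annals of Statistics 29, 295–327.

Ledoux, M., Rider, B., 2010. Small deviations for beta ensembles. Electronic Journal of Probability 15, 1319–1343.

Majumdar, S. N., Vergassola, M., 2009. Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices. Physical Review Letters 102, 060601.

Newman, C. M., 1980. Normal fluctuations and the FKG inequalities. Communications in Mathematical Physics 74, 119–128.

Paquette, E., Zeitouni, O., 2017. Extremal eigenvalue fluctuations in the GUE minor process and the law of fractional logarithm. Annals of Probability 45; arXiv:1505.05627.

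Royen, T., 2014. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East Journal of Theoretical Statistics 48, 139–145.

Subag, E., 2017. The complexity of spherical p-spin models: a second moment approach. Annals of Probability 45, 3385–3450.

Subag, E., Zeitouni, O., 2017. The extremal process of critical points of the pure p-spin spherical spin glass model. Probability Theory and Related Fields 168, 773–820.
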